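# Control of the linearized Stefan problem with a surface tension vanishing at a point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geshkovski and Maity proved that the Stefan problem in a two-dimensional periodic box, linearized at the flat interface, is null-controllable in any time when the surface tension is a positive constant. We determine how far this positivity can be relaxed at a point. Let the surface tension $\sigma(x_1)$ be bounded and measurable, with $1/\sigma$ locally integrable away from $x_1=0$, and let the control act in an open set at positive distance from that point of the interface. For every such $\sigma$ we compute the minimal time of null-controllability in the energy space. It is infinite if $\int x^2\log(1/|x|)\,\sigma^{-1}dx$ diverges at $0$. Otherwise it is given by the best constants in a Hardy inequality. For $\sigma\asymp|x|^\alpha\log^\gamma(1/|x|)$, null-controllability holds exactly when $\alpha<3$, or $\alpha=3$ and $\gamma>2$. Every value in $[0,\infty]$ is the minimal time for some continuous $\sigma$ with a single zero. All results concern the linearized system.

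**AMS Subject Classification.** 93B05, 35R35, 35K65, 93C20.

## 1. Introduction and main results

When a liquid freezes or a solid melts, the temperature and the interface evolve together according to the Stefan problem. Surface tension enters through the Gibbs–Thomson law, which ties the temperature of the interface to its curvature and damps short corrugations. Geshkovski and Maity [11] used this damping to bring both unknowns to rest by heating and cooling an arbitrary open part of the liquid. Their surface tension is a positive constant. We ask how much surface tension their linear theorem needs, and answer the question for a degeneracy at one point.

### 1.1. Setup

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\Omega=\mathbb T\times(-1,1)$. We identify the interface $\Gamma=\mathbb T\times\{1\}$ with $\mathbb T$. We write $x^\circ=(0,1)$ and $B_r=\{x\in\Omega:|x-x^\circ|<r\}$. The system is

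$$
\begin{cases}
\partial_ty-\Delta y=u1_\omega&\text{in }(0,T)\times\Omega,\\
\partial_th=\partial_{x_2}y(t,x_1,1)&\text{on }(0,T)\times\mathbb T,\\
y(t,x_1,-1)=0&\text{on }(0,T)\times\mathbb T,\\
y(t,x_1,1)=\partial_{x_1}\big(\sigma(x_1)\,\partial_{x_1}h\big)&\text{on }(0,T)\times\mathbb T,\\
(y,h)_{|t=0}=(y^0,h^0).
\end{cases}\tag{1.1}
$$

The fourth line is the linearized Gibbs–Thomson law for the surface energy $\int\sigma\sqrt{1+|\partial_{x_1}h|^2}$, with the sign convention of [11]. Our standing assumption is

$$
\sigma\in L^\infty(\mathbb T),\qquad\sigma>0\ \text{ a.e.},\qquad1/\sigma\in L^1_{\rm loc}(\mathbb T\setminus\{0\}).\tag{1.2}
$$

In the *weak case* $1/\sigma\in L^1(\mathbb T)$, we set $\mathbb T^\circ=\mathbb T$. In the remaining *strong case*, we set $\mathbb T^\circ=\mathbb T\setminus\{0\}$. The energy space $\mathscr H$ consists of the pairs $(y,h)$ with $h\in W^{1,1}_{\rm loc}(\mathbb T^\circ)$ and

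$$
\|(y,h)\|_{\mathscr H}^2=\int_\Omega y^2+\int_{\mathbb T}\sigma|h'|^2+h(\pi)^2<\infty .
$$

Solutions are the variational ones constructed in Section 3. We call (1.1) *null-controllable in time $T$* if every datum in $\mathscr H$ can be steered to $(0,0)$ at time $T$ by some $u\in L^2((0,T)\times\omega)$. For constant $\sigma$, one has $\mathscr H=L^2(\Omega)\times H^1(\mathbb T)$, and this is the property proved in [11, Theorem 1.2].

### 1.2. Main results

Define

$$
\mathcal I(\sigma)=\int_{-1}^1\frac{x^2\log(1/|x|)}{\sigma(x)}\,dx,\qquad
\mathsf H(r)=\sup_{0\neq F\in C_c^\infty(0,r)}\frac{\displaystyle\int_{-r}^r\frac{x^2}{\sigma(x)}F(|x|)^2\,dx}{\displaystyle\int_0^rxF'(x)^2\,dx},
$$

and

$$
T^*(\sigma)=\begin{cases}\displaystyle\frac1{2\pi}\limsup_{r\to0}\ \mathsf H(r)\log\log\frac1r&\text{if }\mathcal I(\sigma)<\infty,\\[2mm]+\infty&\text{if }\mathcal I(\sigma)=\infty.\end{cases}
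$$

**Theorem 1.1.** *Suppose that $\sigma$ satisfies (1.2) and that $\omega\subset\Omega$ is open and non-empty.*

1. *If $T>T^*(\sigma)$, then (1.1) is null-controllable in time $T$.*
2. *If $0<T<T^*(\sigma)$ and $x^\circ\notin\overline\omega$, then it is not.*

No continuity or monotonicity of $\sigma$ is required. In the weak case $T^*(\sigma)=0$. In the strong case every value occurs.

**Corollary 1.1.** *Suppose that $\omega$ is open and non-empty, with $x^\circ\notin\overline\omega$.*

1. *Let $\sigma$ satisfy (1.2) and $\sigma(x)\asymp|x|^\alpha\log^\gamma(1/|x|)$ near $0$, where $\alpha>0$ and $\gamma\in\mathbb R$. If $\alpha<3$, or if $\alpha=3$ and $\gamma>2$, then (1.1) is null-controllable in every time. Otherwise it is null-controllable in no time.*
2. *For every $T_0\in[0,\infty]$ there is a continuous $\sigma$, smooth and positive away from $0$, with $\sigma(0)=0$, $\mathcal I(\sigma)<\infty$ and $T^*(\sigma)=T_0$.*

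The delicate lower bounds come from a limitation on what a control can do to the temperature at $x^\circ$. We measure this temperature by the averages

$$
\vartheta_x(t)=\frac1x\int_0^xy(t,x_1,1)\,dx_1 .
$$

**Theorem 1.2.** *Suppose that $\sigma$ satisfies (1.2), that $1/\sigma\notin L^1(\mathbb T)$, and that*

$$
\int_{-r}^r\frac{x^2}{\sigma}\,dx=O\Big(\frac1{\log(1/r)}\Big)\quad\text{as }r\to0.\tag{1.3}
$$

*Let $r_0\in(0,1)$ satisfy $\omega\cap B_{r_0}=\emptyset$. Let $(y^0,h^0)\in\mathscr H$ be such that, for some constant $c_0$, one has $y^0=c_0$ in $B_{r_0}$ and $\sigma\partial_{x_1}h^0=c_0x_1$ for $|x_1|<r_0$. Extend $u\in L^2((0,T)\times\omega)$ by zero to $t>T$, and let $\chi\in C_c^\infty(0,\infty)$. Then*

$$
\sup_{0<|x|\le1}\Big|\int\chi\,\vartheta_x\,dt\Big|\le C(\sigma,r_0,\chi)\big(\|(y^0,h^0)\|_{\mathscr H}+\|u\|_{L^2}\big).\tag{1.4}
$$

*If moreover $\mathcal I(\sigma)=\infty$, then, whatever the control,*

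$$
\lim_{x\to0}\int\chi\,\vartheta_x\,dt=c_0\int\chi\,dt.\tag{1.5}
$$

For $\sigma\asymp|x|^3\log^2(1/|x|)$, for instance, (1.5) says that the temperature at $x^\circ$ keeps its initial value $c_0$ forever.

### 1.3. Strategy of proof

***Part 1.** A string at the degenerate point.* We use the variable $s=\log(1/|x-x^\circ|)$. The non-radial part of an eigenfunction is controlled by its angular mean, and a corrected mean $U$ nearly solves the string equation $-U''=\lambda\nu U$. The first moment of the density $\nu$ is finite exactly when $\mathcal I(\sigma)<\infty$.

***Part 2.** Observation without dissipation.* Let $A\ge0$ be the self-adjoint operator behind (1.1). When $\mathcal I(\sigma)<\infty$ its spectrum is discrete. Let $\mathscr E$ be the linear span of the temperature components of its eigenvectors and of $v_*=1+x_2$, and set $Av_*=0$.

A Lebeau–Robbiano argument in the energy norm would give controllability in every time, which Corollary 1.1 rules out in general. We therefore use a weaker norm. In the weak case put $\|v\|_*=\|v\|_{H^1(\Omega)}$. In the strong case put

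$$
\|v\|_*=\|v\|_{H^1(\Omega\setminus B_{1/2})}+\sup_{0<r\le1}\Big(1+\log\frac1r\Big)^{-2}\Big(\int_{B_r\setminus B_{r/e}}|\nabla v|^2+\frac{|v|^2}{|x-x^\circ|^2}\Big)^{1/2}.
$$

**Theorem 1.3.** *Suppose that (1.2) holds, that $\mathcal I(\sigma)<\infty$, and that $\omega$ is open and non-empty. There are $C>0$ and a positive summable sequence $(\ell_k)_{k\ge1}$ such that*

$$
\|v\|_*\le C\sum_{k\ge0}\ell_1\cdots\ell_k\,\|A^kv\|_{L^2(\omega)}\qquad\text{for all }v\in\mathscr E .
$$

The proof propagates smallness from $\omega$ to the rough interface, and then through all scales down to $x^\circ$.

***Part 3.** The obstruction.* After a Laplace transform in time, the string equation obeys a maximum principle. This gives Theorem 1.2. Testing (1.4) on near-extremals of the Hardy inequality gives the lower bound $T^*$.

***Part 4.** The control.* Since $\sum\ell_k<\infty$, Theorem 1.3 can be applied to time averages of adjoint solutions over an arbitrarily short interval. The string equation improves the resulting bound by one logarithm. The improved bound is dual to boundedness of the temperature at $x^\circ$, which free solutions acquire after time $T^*$.

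### 1.4. Outline

Section 2 discusses related work and the scope of the results. Section 3 constructs the semigroup and the string. Sections 4, 5 and 6 prove Theorems 1.3, 1.2 and 1.1 respectively. Section 7 lists open questions, and the appendix contains three technical lemmas.

### 1.5. Notation

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants may depend on $\sigma$ and $\omega$ unless they are called absolute. Functions may take values in a finite-dimensional Euclidean space, and no constant depends on its dimension. We write $\widehat\chi(z)=\int_0^\infty e^{-zt}\chi(t)\,dt$.

## 2. Discussion

### 2.1. Previous work

The closest result is [11], whose proof uses Fourier series in $x_1$ and so needs a constant $\sigma$. Other controllability results for Stefan problems, such as [2, 18], treat one-dimensional or radial geometries. Dynamic boundary conditions of surface-diffusion type are studied in [20]. We know of no earlier controllability result with a non-constant surface tension.

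For the model equation $y_t=(x^\alpha y_x)_x$, the threshold is $\alpha=2$ [5]. Measurable one-dimensional coefficients are treated in [3, 21] under sufficient integrability conditions. Diffusions degenerating along a boundary curve are studied in [19]. Positive minimal times are known to arise from pointwise control [7], from spectral condensation [1], and for Grushin operators [4]. In (1.1) the bulk equation is the ordinary heat equation, and the minimal time is created by a boundary coefficient near a single point.

Several ideas below are borrowed:

- Propagation of smallness for sums of eigenfunctions comes from [17]; see also [16], and [8] for logarithmic refinements.
- Convexified weights that exploit the gaps of the angular spectrum are used in [15].
- Theorem 1.3 and its use are a dual form of the flatness method [21], and are related to the moment method [9].
- The condition $\int^\infty s\,\nu\,ds<\infty$ is Feller's test for an entrance boundary [10].
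- Lemma 6.1 is an ultracontractivity estimate in the spirit of [6].

### 2.2. The exponent $3$

Heuristically, at high frequency the height solves $\partial_th=|D|\,\partial_{x_1}(\sigma\partial_{x_1}h)$. This equation has order three and is scale invariant for $\sigma=|x|^3$. The logarithms arise because a point has zero capacity in the plane.

For strongly degenerate $\sigma$, the space $\mathscr H$ contains unbounded heights. The exponent $3$ does not depend on admitting them.

**Proposition 2.1.** *Suppose that (1.2) holds, that $\sigma\asymp|x|^\alpha$ near $0$ with $\alpha>3$, and that $\overline\omega\subset\Omega$. For every $T>0$, some datum in $L^2(\Omega)\times H^1(\mathbb T)$ cannot be steered to zero in time $T$.*

The proof is in Section 6.4.

### 2.3. Scope

**Remark 1.** When $\mathcal I(\sigma)<\infty$, Muckenhoupt's two-sided bound for Hardy constants [22] gives

$$
\frac b{2\pi}\le T^*(\sigma)\le\frac{2b}\pi,\qquad b=\limsup_{r\to0}\ \log\frac1r\,\log\log\frac1r\int_{-r}^r\frac{x^2}\sigma\,dx .
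$$

We do not use this below.

**Remark 2.** We make no claim about $T=T^*$, about the size of the control cost, or about the nonlinear problem.

## 3. The linear semigroup

### 3.1. Functional setting

The function $p=\sigma h'$ determines $h$ up to a constant. Let

$$
\mathscr H_0=L^2(\Omega)\times L^2(\mathbb T;dx/\sigma),
$$

with the additional constraint $\int p/\sigma=0$ in the weak case. Its norm and inner product are denoted by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Set

$$
\mathscr V=\{(y,p)\in\mathscr H_0:\ y\in H^1(\Omega),\ y(\cdot,-1)=0,\ p'=y(\cdot,1)\text{ in }\mathcal D'(\mathbb T)\}.
$$

The form $\int_\Omega|\nabla y|^2$ on $\mathscr V$ is closed because $\sigma$ is bounded. It is densely defined because $C_c^\infty(\mathbb T^\circ)$ is dense in $L^2(dx/\sigma)$. Let $A\ge0$ be the associated self-adjoint operator.

In the strong case, $(y,p)\in\mathscr V$ forces $p(0)=0$. In both cases an element of $\mathscr V$ is determined by $y$, and we identify it with $y$.

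The solution of (1.1) is defined by

$$
\dot Y+AY=(u1_\omega,0),\qquad Y=(y,\sigma h')\in C([0,T];\mathscr H_0)\cap L^2(0,T;\mathscr V),\tag{3.1}
$$

together with

$$
\frac d{dt}\Big(\int_\Omega y\phi-\int_{\mathbb T}h\phi\Big)+\int_\Omega\nabla y\cdot\nabla\phi=\int_\omega u\phi.\tag{3.2}
$$

Here $\phi$ is any smooth function that vanishes at $x_2=-1$ and whose trace on $\Gamma$ is compactly supported in $\mathbb T^\circ$. If this trace has mean zero, (3.2) follows from (3.1). One further test function fixes the additive constant in $h$. Hence there is a unique solution in $C([0,T];\mathscr H)$.

Let $v\in\mathfrak D(A)$ and $Av=(f,k)$. Green's formula gives $-\Delta v=f$, and $-\sigma g'=k$ on $\mathbb T^\circ$, where $g=\partial_{x_2}v(\cdot,1)$. If also $Av\in\mathscr V$, then

$$
-\Delta v=f\ \text{ in }\Omega,\qquad-\sigma g'=k,\quad k'=f\ \text{ on }\mathbb T^\circ,\tag{3.3}
$$

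with $k(0)=0$ in the strong case. The function $v_*=1+x_2$ satisfies (3.3) with $f=k=0$.

Suppose now that $\mathcal I(\sigma)<\infty$. In the weak case, $\|p\|_\infty\lesssim\|y\|_{H^1}$ on $\mathscr V$. In the strong case, $|p(x)|\lesssim|x|(1+|\log|x||)^{1/2}\|y\|_{H^1}$ by (3.8) and (3.9) below. By Rellich's theorem and dominated convergence, $\mathscr V$ embeds compactly in $\mathscr H_0$.

Moreover $xh'\in L^1$, so $h\in L^1$ and $xh(x)\to0$ as $x\to0$. Write $v_*$ as an admissible test function for (3.2) plus a smooth function whose trace has mean zero. The latter belongs to $\mathscr V$. Since $\int_\Omega\partial_{x_2}y=\int_\Gamma y=0$, equations (3.1) and (3.2) give

$$
\frac d{dt}\mathfrak m=\int_\omega uv_*,\qquad\mathfrak m=\int_\Omega yv_*-2\int_{\mathbb T}h .
$$

The map $(y,h)\mapsto(Y,\mathfrak m)$ is an isomorphism from $\mathscr H$ onto $\mathscr H_0\times\mathbb R$. By duality and density, null-controllability in time $T$ therefore follows from

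$$
\|e^{-TA}Z\|+|c|\le C\|e^{-tA}v\|_{L^2((0,T)\times\omega)}\qquad\text{for all }v=Z+cv_*\in\mathscr E,\tag{3.4}
$$

where $Z$ is a finite sum of eigenvectors.

### 3.2. Logarithmic coordinates

Write $x=x^\circ+e^{-s}(\cos\theta,-\sin\theta)$, with $s\ge0$ and $0<\theta<\pi$. Set

$$
\mu_\pm(s)=\frac{e^{-3s}}{\sigma(\pm e^{-s})},\qquad\mu=\mu_++\mu_-,\qquad\nu=e^{-2s}+\frac\mu\pi,\qquad\varepsilon(s)=\int_s^\infty\nu .
$$

Condition (1.3) says that $\varepsilon(s)\lesssim1/(1+s)$. The condition $\mathcal I(\sigma)<\infty$ says that $\int_0^\infty s\nu<\infty$, or equivalently that $\sum_i2^i\varepsilon(2^i)<\infty$. It implies (1.3).

Let $\mathsf C(S)$ be the best constant in $\int_S^\infty\nu F^2\le\mathsf C(S)\int_S^\infty F'^2$, over all $F$ with $F(S)=0$ and $F'\in L^2$. Smooth compactly supported functions are dense in this class. The function $\mathsf C$ is nonincreasing, and when $\mathcal I(\sigma)<\infty$,

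$$
\mathsf C(S)=\frac{\mathsf H(e^{-S})}\pi+O(e^{-2S}),\qquad\mathsf C(S)\le\int_S^\infty(s-S)\nu,\qquad T^*=\frac12\limsup_{S\to\infty}\mathsf C(S)\log S.\tag{3.5}
$$

In the weak case $\varepsilon(s)\lesssim e^{-2s}$, so $T^*=0$. In the rest of this section we consider the strong case.

For a function $v$, let $\bar v(s)$ be its mean in $\theta$, and put

$$
v_\pm(s)=v(\pm e^{-s},1),\qquad\mathcal P_\pm v(s)=\int_s^\infty e^{s-s'}v_\pm(s')\,ds' .
$$

Thus $\mathcal P_\pm v(s)$ is the average of the trace between $0$ and $\pm e^{-s}$.

We call $(v,f)$ a *local pair on $s>S$* if $v,f\in H^1(B_{e^{-S}})$ satisfy (3.3) in that half-disk with $k(0)=0$. The outward derivatives on the two sides of the strip are $G_\pm(s)=e^{-s}g(\pm e^{-s})$, and

$$
v_{ss}+v_{\theta\theta}=-e^{-2s}f,\qquad G_\pm'+G_\pm=\mu_\pm\mathcal P_\pm f,\qquad(\mathcal P_\pm f)'-\mathcal P_\pm f=-f_\pm,\tag{3.6}
$$

$$
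\bar v''=-e^{-2s}\bar f-(G_++G_-)/\pi.\tag{3.7}
$$

On the rectangle $(s,s+1)\times(0,\pi)$, let $n_v(s)$ be the $H^1$ norm of $v$ and $\gamma_v(s)$ the $L^2$ norm of $\nabla_{s,\theta}v$. The supremum in $\|v\|_*$ is $\sup_{s\ge0}n_v(s)/(1+s)^2$. The trace and Poincaré inequalities give

$$
|\bar v(s)|+|\mathcal P_\pm v(s)|\lesssim\sum_{j\ge0}e^{-j}n_v(s+j),\qquad|\mathcal P_\pm v(s)-\bar v(s)|\lesssim\sum_{j\ge0}e^{-j/2}\gamma_v(s+j).\tag{3.8}
$$

By conformal invariance of the Dirichlet integral,

$$
n_v(s)\le C_S\sqrt{1+s}\,\|v\|_{H^1(B_{e^{-S}})}\qquad(s\ge S).\tag{3.9}
$$

### 3.3. Reduction to a string

**Lemma 3.1.** *Let $(v,f)$ be a local pair on $s>S$. Suppose that $n_f\le\Theta$ on $[S,\infty)$, where $0\le\Theta'\le\Theta/4$. Put $D=n_v(S)+\sum_\pm\|G_\pm\|_{L^2(S,S+1)}$. Then, for $s\ge S+1$ and with absolute constants,*

$$
|\bar v'(s)|\lesssim D+\int_S^s\nu\Theta,\qquad\gamma_v(s)\lesssim D+\int_S^s\nu\Theta+\varepsilon(s)\Theta(s).
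$$

*Proof.* By (3.8), $|\bar f|+|\mathcal P_\pm f|\lesssim\Theta$. Choose $s_0\in(S,S+1)$ with $|\bar v'(s_0)|+\sum_\pm|G_\pm(s_0)|\lesssim D$. By (3.6), for $s\ge s_0$,

$$
|G_\pm(s)|\lesssim De^{s_0-s}+\int_{s_0}^se^{s'-s}\nu\Theta\,ds'.\tag{3.10}
$$

Integrating (3.7) from $s_0$ proves the first estimate.

Let $\chi(s')$ increase from $0$ to $1$ within $(S,S+1)$. Put $z=\chi(v-\bar v)$ and $\rho(s')=e^{-|s'-s|/2}$. Test the equation of $\chi v$ against $\rho^2z$. The resulting quadratic form is $\|\nabla(\rho z)\|^2_{L^2}-\frac14\|\rho z\|^2_{L^2}$. It is coercive, since $z$ has zero angular mean and the first nonzero Neumann eigenvalue of $(0,\pi)$ is $1$. Hence

$$
\|\rho z\|_{H^1}\lesssim D+\|\rho e^{-2s'}f\|_{L^2}+\sum_\pm\|\rho\chi G_\pm\|_{L^2}\lesssim D+\int_S^\infty\rho\nu\Theta ,
$$

where the last step uses (3.10) and Minkowski's inequality. For $s'\ge s$ we have $\rho(s')\Theta(s')\le\Theta(s)$. Adding the bound for $\bar v'$ on $(s,s+1)$ proves the second estimate. ∎

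For a local pair, define

$$
U=\bar v+\bar v'-\int_s^\infty e^{-2s'}\bar f\,ds',\qquad\mathcal Mv=\frac1\nu\Big(e^{-2s}\bar v+\frac1\pi\sum_\pm\mu_\pm\mathcal P_\pm v\Big),
$$

$$
\mathcal R=|\bar v-U|+\sum_\pm|\mathcal P_\pm v-U| .
$$

Since $\mathcal Mv$ is a convex combination of $\bar v$ and $\mathcal P_\pm v$, we have $|\mathcal Mv-U|\le\mathcal R$. By (3.7), $U'=\bar v'-(G_++G_-)/\pi$. Then (3.6) gives the exact identity

$$
-U''=\nu\,\mathcal Mf.\tag{3.11}
$$

**Lemma 3.2.** *Suppose that (1.3) holds, and let $(v,f)$ be a local pair on $s>S$.*

1. *One has $U'\in L^2(S+1,\infty)$ and $\mathcal R(s)\to0$ as $s\to\infty$. For $s\ge S+1$,*
$$\mathcal R(s)+|U(s)|/\sqrt s\le C_S\big(\|v\|_{H^1}+\|f\|_{H^1}\big).$$
2. *If $\mathcal I(\sigma)<\infty$, $v\in\mathscr E$ and $f=Av$, then for $s\ge1$,*
$$\mathcal R(s)/s+|U(1)|+|U'(1)|\lesssim\|v\|_*+\|Av\|_*.$$

*Proof.* In both cases, Lemma A.1 bounds $D$ and $G_\pm(S+1)$ by the right-hand side.

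For the first claim, apply Lemma 3.1 with $\Theta=C_S\sqrt{s+8}\,\|f\|_{H^1}$. By (1.3), $\int\nu\Theta<\infty$. So $\bar v'$ is bounded, and $G_\pm\in L^1\cap L^\infty$ by (3.10). Thus $\bar v''\in L^1$. Since $\bar v'\in L^2$, it follows that $\bar v'\to0$ and $U'\in L^2$. Also $\gamma_v$ is bounded and tends to zero. Now use (3.8) and (3.9).

For the second claim, take $S=0$ and $\Theta=(s+8)^2\|Av\|_*$. Since $\int s\nu<\infty$, Lemma 3.1 gives $|\bar v'(s)|+\gamma_v(s)\lesssim s(\|v\|_*+\|Av\|_*)$. Again use (3.8). ∎

## 4. Proof of Theorem 1.3

Fix $v\in\mathscr E$, $\lambda\ge2$ and $N\ge1$. Put

$$
\mathbf v=(\lambda^{-j}A^jv)_{0\le j<N},\qquad\mathbf f=A\mathbf v,\qquad w=\lambda^{-N}A^Nv .
$$

The pair $(\mathbf v,\mathbf f)$ solves (3.3). Both in $\Omega$ and on $\Gamma$,

$$
|\mathbf f|\le\lambda(|\mathbf v|+|w|).\tag{4.1}
$$

The same inequality holds for the gradients in $\Omega$. No constant below depends on $v$, $\lambda$ or $N$.

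### 4.1. Away from the degenerate point

**Proposition 4.1.** *Let $O\subset\overline\Omega$ be relatively open, with $\overline O\cap\Gamma\subset\mathbb T^\circ$. There is $C$ such that, for all $\tau\ge C\lambda^{2/3}$,*

$$
\|\mathbf v\|_{H^1(O)}\le e^{C\tau}\big(\|\mathbf v\|_{L^2(\omega)}+\|w\|_*\big)+e^{-\tau}\|\mathbf v\|_* .
$$

*Proof.* Call a set *good* if this estimate holds for it. Finite unions of good sets are good. By Caccioppoli's inequality and (4.1), a ball compactly contained in $\omega$ is good. Suppose that $O_1$ is good and that

$$
\|\mathbf v\|_{H^1(O_2)}\le e^{C\tau}\big(\|\mathbf v\|_{H^1(O_1)}+\|w\|_*\big)+e^{-c\tau}\|\mathbf v\|_*\qquad\text{for all }\tau\ge C\lambda^{2/3}.\tag{4.2}
$$

Then $O_2$ is good, as one sees by using both estimates with suitable multiples of $\tau$. By compactness, it suffices to find a good neighbourhood of each point.

**Step 1.** *Interior points.* For $\varphi=|x-a|^{-1}$, $z$ supported in a fixed annulus centred at $a$, and $\tau$ large, the classical Carleman estimate reads

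$$
\tau^3\|e^{\tau\varphi}z\|_{L^2}^2+\tau\|e^{\tau\varphi}\nabla z\|_{L^2}^2\lesssim\|e^{\tau\varphi}\Delta z\|_{L^2}^2 .
$$

See [16]; in the plane the conditions on the weight are $\nabla\varphi\ne0$ and $\Delta\varphi>0$.

Apply this to $\mathbf v$ times a cutoff equal to $1$ for $\rho/2\le|x-a|\le3\rho$. By (4.1), the term $\lambda\mathbf v$ is absorbed once $\tau^3\ge C\lambda^2$. This gives (4.2) with $O_1=B(a,\rho)$ and $O_2=B(a,2\rho)$, whenever $B(a,5\rho)\subset\Omega$. Chains of balls, with odd reflection at $x_2=-1$, reach every point of $\overline\Omega\setminus\Gamma$.

**Step 2.** *Points $a\in\mathbb T^\circ$.* Use the coordinates $\xi=x_1-a$, $\eta=1-x_2$, and the weight $\varphi=\eta+2\eta^2-\xi^2$. Take $\rho\le1/4$ so small that $J=[-3\rho,3\rho]$ lies in $\mathbb T^\circ$ and $\int_J1/\sigma\le1$.

Let $\chi=\chi_1(\xi)\chi_2(\eta)$. Here $\chi_1=1$ on $[-\rho,\rho]$, $\chi_1$ is supported in $(-2\rho,2\rho)$, and $|\chi_1'|\le2/\rho$. The function $\chi_2$ equals $1$ for $\eta\le\rho^2/8$ and $0$ for $\eta\ge\rho^2/4$.

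We apply Lemma A.2 to each component of $\chi\mathbf v$. Up to sign, its boundary function is $b=E\chi_1g$, where $E=e^{-\tau\xi^2}$. Take $\tau\ge2\rho^{-2}$, and cover the support of $\chi_1$ by adjacent intervals $I$ of length $l=1/(\rho\tau)$. Each tripled interval $3I$ lies in $J$, and $E$ varies on it by at most an absolute factor.

Write $b'=(E\chi_1)'g+E\chi_1g'$. For $|d|\le1/\tau\le l$, estimate (A.2) gives

$$
\begin{aligned}
\tau\|b(\cdot+d)-b\|_{L^2}^2&\lesssim\rho^2\tau\|Eg\|_{L^2(J)}^2+\sum_I\Big(\int_IE|g'|\Big)^2\\
&\lesssim\rho\tau\|Eg\|^2_{L^2(J)}+(\rho\tau)^{-1}\|Ef\|^2_{L^2(J)} .
\end{aligned}
$$

Summing over the components, we obtain with an absolute constant

$$
\begin{aligned}
&\tau^3\|e^{\tau\varphi}\chi\mathbf v\|_{L^2}^2+\tau\|e^{\tau\varphi}\nabla(\chi\mathbf v)\|_{L^2}^2+\tau^2\|E\chi\mathbf v\|^2_{L^2(J)}+\tau\|E\chi\mathbf g\|^2_{L^2(J)}\\
&\qquad\lesssim\|e^{\tau\varphi}\Delta(\chi\mathbf v)\|_{L^2}^2+\rho\tau\|E\mathbf g\|^2_{L^2(J)}+(\rho\tau)^{-1}\|E\mathbf f\|^2_{L^2(J)} .
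\end{aligned}
$$

Fix $\rho$ small, and then take $\tau^3\ge C\lambda^2$. By (4.1), the terms in $\mathbf v$ and $\mathbf g$ coming from $\{\chi=1\}$ are absorbed. The remaining terms are of three kinds:

- terms involving $w$;
- terms supported in a fixed compact subset of $\Omega$, which is good by Step 1;
- terms supported where $|\xi|\ge\rho$, and hence where $\varphi\le-\rho^2/2$.

For the last kind, Lemma A.1 gives $\|\mathbf g\|_{L^2(J)}\lesssim\lambda(\|\mathbf v\|_*+\|w\|_*)$, and $\lambda\le\tau^{3/2}$. On $O_2=\{|\xi|<\rho/2,\ \eta<\rho^2/8\}$ we have $\varphi\ge-\rho^2/4$. This proves (4.2). ∎

### 4.2. Down to the degenerate point

Consider the strong case. Let $\kappa\ge1$ be an absolute constant, to be fixed in Step 3 below. Put $\varepsilon_i=\varepsilon(2^i)$, $a_i=2^i\varepsilon_i$ and $c_1=1/(200\kappa)$, and define

$$
\Psi(\lambda)=\lambda^{2/3}+\sum_{i\ge0:\ \lambda\varepsilon_i\ge c_1}2^i(\lambda\varepsilon_i)^{2/3}+\sum_{i\ge0:\ \lambda a_i\ge c_1}(\lambda a_i)^{1/2}.
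$$

Summing first in $j$ gives geometric series, so

$$
\sum_{j\ge1}2^{-j}\Psi(2^j)\lesssim1+\sum_ia_i<\infty.\tag{4.3}
$$

**Proposition 4.2.** *One has $\|\mathbf v\|_*\le e^{C\Psi(\lambda)}\big(\|\mathbf v\|_{H^1(\Omega\setminus B_{e^{-3}})}+\|w\|_*\big)$.*

*Proof.* Put

$$
D(S)=n_{\mathbf v}(S)+\sum_\pm\big(\|G_\pm\|_{L^2(S,S+1)}+\|\mathcal P_\pm\mathbf f\|_{L^2(S,S+1)}\big).
$$

By Lemma A.1, $D(1)\lesssim\lambda\big(\|\mathbf v\|_{H^1(\Omega\setminus B_{e^{-3}})}+\|w\|_*\big)$.

**Step 1.** *A Carleman estimate on the half-strip.* Let $S\ge1$ and $S'\ge S+1$. Let $\tau\in\mathbb N+\frac12$ satisfy $\tau\ge2+C_0(\lambda\varepsilon(S))^{2/3}$, with $C_0$ large. We claim that

$$
D(S')\lesssim\lambda^2e^{4\tau(S'-S)}\,\Xi,\qquad\text{where }\ \Xi=D(S)+S^2\|w\|_*.\tag{4.4}
$$

Let $\psi(s)=\tau(s-S+1-e^{S-s})$, so that $\tau\le\psi'\le2\tau$. Write $\|z\|_\psi=\|e^{-\psi}z\|_{L^2(s>S)}$. If $z$ vanishes near $S$, $\|z\|_\psi<\infty$ and $m\in\mathbb Z$, integration by parts gives

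$$
\|z'-mz\|_\psi^2\ge\int\big((\psi'-m)^2+\tau e^{S-s}\big)|z|^2e^{-2\psi}.\tag{4.5}
$$

Where $\tau e^{S-s}\le1/4$, we have $|\psi'-m|\ge1/4$. So the bracket in (4.5) is always $\gtrsim1+(\psi'-m)^2$.

Let $\chi$ increase from $0$ to $1$ within $(S,S+1)$, and put $\tilde v=\chi\mathbf v$. Expand $\tilde v=\sum_{m\ge0}v_m(s)e_m(\theta)$ in the orthonormal cosine basis. Then

$$
(\partial_s+m)(\partial_s-m)v_m=(\Delta_{s,\theta}\tilde v)_m-e_m(0)\chi G_+-e_m(\pi)\chi G_- .
$$

The quantity $\mathsf E=\sum_m\|v_m'-mv_m\|_\psi^2$ is finite by (3.9). Using (4.5) with $-m$, and $\sum_m(\tau+m)^{-2}\lesssim\tau^{-1}$, we get

$$
\mathsf E\lesssim\tau^{-2}\|\Delta_{s,\theta}\tilde v\|_\psi^2+\tau^{-1}\sum_\pm\|\chi G_\pm\|_\psi^2.\tag{4.6}
$$

Now use (4.5) with $m$. For the traces, use also Cauchy–Schwarz and $\sum_m(1+(\psi'-m)^2)^{-1}\lesssim1$. This gives

$$
\tau\|e^{(S-s)/2}\tilde v\|_\psi^2+\|\tilde v\|_\psi^2+\sum_\pm\|\tilde v_\pm\|_\psi^2+\tau^{-2}\|\nabla\tilde v\|_\psi^2\lesssim\mathsf E.\tag{4.7}
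$$

Since $e^{-2S}\le2\varepsilon(S)$, (4.1) yields

$$
\|\Delta_{s,\theta}\tilde v\|_\psi\lesssim\lambda\varepsilon(S)\|e^{(S-s)/2}\tilde v\|_\psi+\lambda\Xi .
$$

Next, multiply the two ordinary differential equations in (3.6) by $\chi$ and integrate them from $S$. After conjugation by $e^{-\psi}$, their kernels are bounded by $e^{-\tau(s-s')/2}$, which has $L^2$ norm $\tau^{-1/2}$. Therefore

$$
\sup e^{-\psi}|\chi\mathcal P_\pm\mathbf f|\lesssim\tau^{-1/2}\lambda\big(\|\tilde v_\pm\|_\psi+\Xi\big),
$$

$$
\|\chi G_\pm\|_\psi\lesssim\tau^{-1/2}\varepsilon(S)\sup e^{-\psi}|\chi\mathcal P_\pm\mathbf f|+\Xi .
$$

Inserting these three bounds in (4.6) and using (4.7), we find

$$
\mathsf E\lesssim\tau^{-3}\lambda^2\varepsilon(S)^2\,\mathsf E+\lambda^2\Xi^2 .
$$

For $C_0$ large, the first term is absorbed. Since $\psi(S'+1)\le3\tau(S'-S)$, (4.4) follows.

**Step 2.** *The outer scales.* Let $i_0$ be the least integer $\ge5$ with $\kappa\lambda\varepsilon_{i_0}\le1/8$. By (1.3), $2^{i_0}\lesssim\lambda$. Apply (4.4) successively with $S=2^i$, for $0\le i<i_0$ and $S+1\le S'\le2S$.

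For $i<5$ we may take $\tau\lesssim\lambda^{2/3}$. For $5\le i<i_0$ we have $\lambda\varepsilon_i\ge c_1$, and we may take $\tau\lesssim(\lambda\varepsilon_i)^{2/3}$. The polynomial factors multiply to at most $e^{C\log^2\lambda}$. Hence

$$
\sup_{1\le s\le2^{i_0}}n_{\mathbf v}(s)+D(2^{i_0})\le e^{C\Psi(\lambda)}\big(D(1)+\|w\|_*\big).\tag{4.8}
$$

**Step 3.** *The inner scales.* Put $S=2^{i_0}$, and solve

$$
\Theta''=\kappa\lambda\nu\Theta+2,\qquad\Theta(S)=S^2,\quad\Theta'(S)=2S .
$$

Then $s^2\le\Theta\le s\Theta'$. Moreover $(\Theta'/\Theta)'\le\kappa\lambda\nu+2/s^2$, so $\Theta'/\Theta\le4/S+\kappa\lambda\varepsilon(S)\le1/4$.

Let $X=\sup_{s\ge S}n_{\mathbf v}/\Theta$, which is finite by (3.9), and let $X'=X+4\|w\|_*$. By (4.1), $n_{\mathbf f}\le\lambda X'\Theta$. Since $\kappa\lambda\int_S^s\nu\Theta\le\Theta'(s)$, Lemma 3.1 gives, for $s\ge S+1$,

$$
|\bar{\mathbf v}'|\lesssim D(S)+X'\Theta'/\kappa,\qquad\gamma_{\mathbf v}\lesssim D(S)+X'\Theta/\kappa .
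$$

Integrate the first bound and use $n_{\mathbf v}\lesssim\gamma_{\mathbf v}+|\bar{\mathbf v}|$. On $[S,S+1]$, use $n_{\mathbf v}(s)\le D(S)+n_{\mathbf v}(S+1)$. We obtain $X\le C_1(D(S)+X'/\kappa)$ with an absolute constant $C_1\ge1$. We fix $\kappa=2C_1$, so that

$$
X\lesssim D(S)+\|w\|_*.\tag{4.9}
$$

It remains to bound $\Theta$. For $i\ge i_0$, put $\beta_i=\sqrt{\kappa\lambda a_i}$ and $Q=\Theta'+2^{-i}\beta_i\Theta$. On $[2^i,2^{i+1}]$,

$$
Q'\le\big(2^{-i}\beta_i+2^i\kappa\lambda\nu/\beta_i\big)Q+2,\qquad Q(2^i)\le(1+\beta_i)\Theta'(2^i).
$$

Gronwall's lemma gives $\Theta'(2^{i+1})\le e^{3\beta_i}(\Theta'(2^i)+2^{i+1})$. Hence $q_i=\max\{4,2^{-i}\Theta'(2^i)\}$ satisfies

$$
q_{i+1}\le\max\{1,\tfrac34e^{3\beta_i}\}\,q_i .
$$

The factor equals $1$ when $\lambda a_i<c_1$. Therefore $\Theta(s)\le e^{C\Psi(\lambda)}s^2$. Together with (4.8) and (4.9), this proves the proposition. ∎

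### 4.3. Proof of Theorem 1.3

In the strong case, combine Propositions 4.1 and 4.2, taking for $\tau$ a large multiple of $\Psi(\lambda)$. In the weak case, use Proposition 4.1 with $O=\overline\Omega$, and put $\Psi(\lambda)=\lambda^{2/3}$. In both cases,

$$
\|v\|_*\le e^{C\Psi(\lambda)}\Big(\sum_{k<N}\lambda^{-k}\|A^kv\|_{L^2(\omega)}+\lambda^{-N}\|A^Nv\|_*\Big).\tag{4.10}
$$

Put $\Psi_j=C\Psi(2^j)$, $L_1=0$ and $L_{j+1}=L_j+\lceil\Psi_{j+1}\rceil$. Define $l_k=2^{-j}$ for $L_j<k\le L_{j+1}$. By (4.3), $\sum l_k<\infty$.

Apply (4.10) successively to $A^{L_j}v$, with $\lambda=2^j$ and $N=L_{j+1}-L_j$. Since $\Psi_1+\dots+\Psi_j\le\Psi_1+L_j$, we obtain, with $\ell_k=e\,l_k$ and $L=L_{j+1}$,

$$
e^{-\Psi_1}\|v\|_*\le\sum_{k<L}\ell_1\cdots\ell_k\|A^kv\|_{L^2(\omega)}+\ell_1\cdots\ell_L\|A^Lv\|_* .
$$

The last term tends to zero as $j\to\infty$, because $\|A^Lv\|_*$ grows at most geometrically and $\ell_k\to0$. ∎

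## 5. Proof of Theorem 1.2

Let $M=\|(y^0,h^0)\|_{\mathscr H}+\|u\|_{L^2}$ and $S=\log(1/r_0)$. In this section constants may depend on $r_0$. For $\operatorname{Re}z=1$,

$$
\widehat Y(z)=(z+A)^{-1}\big(Y^0+(\widehat u(z)1_\omega,0)\big),\qquad\text{so}\qquad\|\widehat y(z)\|_{H^1}\lesssim M .
$$

Put $v=\widehat y(z)-c_0/z$. By the assumptions on the data, the two components of $A\widehat Y$ equal $-zv$ and $-z\int_0^{x_1}v$ within distance $r_0$ of $x^\circ$. So $(v,-zv)$ is a local pair on $s>S$. By (3.11) and Lemma 3.2, for $s\ge S+1$,

$$
U''=z\nu\,\mathcal Mv,\qquad|\mathcal Mv-U|\le\mathcal R\lesssim|z|M,\qquad\mathcal R(s)\to0,\qquad U=O(\sqrt s).
$$

Since $\operatorname{Re}z=1$, Kato's inequality gives $|U|''\ge\nu(|U|-|z|\mathcal R)$ in the sense of distributions. For $S'\ge S+1$, put

$$
\eta(S')=|z|\sup_{s\ge S'}\mathcal R(s),\qquad W=(|U|-\eta(S'))_+ .
$$

Then $W''\ge\nu W$ on $(S',\infty)$. Thus $W$ is convex and $O(\sqrt s)$, and hence nonincreasing. Taking $S'=S+1$, we get

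$$
|\mathcal P_\pm\widehat y(z)(s)|\lesssim|z|^2M.\tag{5.1}
$$

For $0\le s\le S+1$, the same bound follows from the trace theorem.

Suppose now that $\mathcal I(\sigma)=\infty$. If $W$ had a limit $W_\infty>0$, then $-W'(s)\ge W_\infty\,\varepsilon(s)$. This is impossible, because $\int^\infty\varepsilon=\infty$. Hence $\limsup_{s\to\infty}|U|\le\eta(S')$. Letting $S'\to\infty$ gives

$$
\mathcal P_\pm\widehat y(z)(s)\longrightarrow c_0/z\qquad(s\to\infty).\tag{5.2}
$$

For $x=\pm e^{-s}$, Plancherel's formula reads

$$
\int\chi\,\vartheta_x\,dt=\frac1{2\pi}\int_{\mathbb R}\mathcal P_\pm\widehat y(1+i\xi)(s)\ \widehat\chi(-1-i\xi)\,d\xi .
$$

The last factor decreases rapidly in $\xi$, so (5.1) gives (1.4). Since $c_0/z$ is the Laplace transform of the constant $c_0$, (5.2) and dominated convergence give (1.5). ∎

## 6. Proof of Theorem 1.1

### 6.1. The lower bound

Only the strong case needs a proof. Suppose that $x^\circ\notin\overline\omega$ and that (1.1) is null-controllable in time $T$. By the closed graph theorem, there is $\mathcal K$ such that each $Z\in\mathscr H_0$ is steered to zero by a control with $\|u\|_{L^2}\le\mathcal K\|Z\|$.

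For $Z\in\mathscr V\setminus\{0\}$, let $R=\|A^{1/2}Z\|^2/\|Z\|^2$. By Jensen's inequality for the spectral measure and by Duhamel's formula, any null control $u$ of $Z$ satisfies

$$
e^{-TR}\|Z\|^2\le\langle e^{-TA}Z,Z\rangle\le\|u\|_{L^2}\,\|e^{-tA}Z\|_{L^2((0,T)\times\omega)}.\tag{6.1}
$$

For $F\in C_c^\infty(0,\infty)$, let $Z_F\in\mathscr V$ have the radial temperature $F(s)-F'(s)$ and the second component $x_1F(\log(1/|x_1|))$. Then

$$
\|A^{1/2}Z_F\|^2=\pi\int(F'^2+F''^2),\qquad\|Z_F\|^2\ge\int\mu F^2.\tag{6.2}
$$

**Step 1.** *Condition (1.3) holds.* Otherwise $S\int_S^{2S}\mu\to\infty$ along a sequence $S\to\infty$. Take $F(s)=F_0(s/S)$, where $F_0\in C_c^\infty(\frac12,4)$ equals $1$ on $[1,2]$. By (6.2), $R\to0$.

For large $S$, the state $Z_F$ vanishes on $\omega$. Also $\|e^{-tA}Z_F-Z_F\|^2\le tR\|Z_F\|^2$. So (6.1) gives $e^{-TR}\le\mathcal KT\sqrt R$, a contradiction.

**Step 2.** *$\mathcal I(\sigma)$ is finite.* By (1.3), $\mathscr H$ contains a datum as in Theorem 1.2 with $c_0=1$. Its controlled solution vanishes for $t\ge T$. If $\mathcal I(\sigma)=\infty$, this contradicts (1.5) for any $\chi\in C_c^\infty(T,\infty)$ with $\int\chi=1$.

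**Step 3.** *$T\ge T^*$.* Fix $\delta>0$ and a probability density $\chi\in C_c^\infty(T,T+\delta)$. Let $u$ be the null control of $Z$. The solution with zero datum and control $u$ equals $-e^{-tA}Z$ for $t\ge T$. By (1.4) with $c_0=0$, and by smoothing, the state $(y_1,p_1)=\widehat\chi(A)Z$ satisfies

$$
|p_1(x)|\lesssim|x|\,\|Z\|\quad(|x|\le1),\qquad\|y_1\|_{H^1}\lesssim\|Z\|,
$$

with constants independent of $Z$. In particular, $\|y_1\|_{L^2(B_r)}\lesssim r^{1/2}\|Z\|$ by the embedding of $H^1$ in $L^4$.

Take $Z=Z_F$ with $F$ supported in $(S,\infty)$. Since $\widehat\chi(\lambda)\ge e^{-(T+\delta)\lambda}$ for $\lambda\ge0$, the Jensen and Cauchy–Schwarz inequalities give

$$
e^{-(T+\delta)R}\le\frac{\langle\widehat\chi(A)Z,Z\rangle}{\|Z\|^2}\lesssim e^{-S/2}+\varepsilon(S)^{1/2}\lesssim S^{-1/2}.\tag{6.3}
$$

Let $0<T_1<T^*$. By (3.5), for arbitrarily large $S$ there is $F_1\in C_c^\infty(S,\infty)$ with $\|F_1'\|_{L^2}=1$ and $\int\mu F_1^2\ge2\pi T_1/\log S$. Let $F(s)$ be the average of $F_1$ over $(s-\sqrt S,s)$. Then

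$$
\|F'\|_{L^2}\le1,\qquad\|F''\|_{L^2}\le2S^{-1/2},\qquad\int\mu|F-F_1|^2\le\pi\sqrt S\,\varepsilon(S)\lesssim S^{-1/2}.
$$

By (6.2), $R\le(1+o(1))\log S/(2T_1)$. Now (6.3) forces $T+\delta\ge T_1$. Let $\delta\to0$ and $T_1\to T^*$. ∎

### 6.2. The temperature becomes bounded after time $T^*$

From now on, until the end of Section 6.3, we assume $T^*<\infty$. In particular $\mathcal I(\sigma)<\infty$.

**Lemma 6.1.** *In the strong case, for every $T_1>T^*$ there is $C$ such that*

$$
\sup_{s\ge1}|\mathcal P_\pm e^{-T_1A}Y(s)|\le C\|Y\|\qquad\text{for all }Y\in\mathscr H_0 .
$$

*Proof.* Fix $T_2\in(T^*,T_1)$ and put $S_0=e^{2T_2\lambda}$. By (3.5), there is $\delta>0$ such that $\lambda\mathsf C(S)\le1-\delta$ for all large $\lambda$ and all $S\ge S_0$.

Let $\phi$ be a sum of eigenvectors with eigenvalues at most $\lambda-1$, and set $\mathbf v=(\lambda^{-k}A^k\phi)_{k\ge0}$. This function takes values in a finite-dimensional subspace of $\ell^2$. It satisfies

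$$
\|\mathbf v\|_{H^1}+\|A\mathbf v\|_{H^1}\lesssim\lambda^2\|\phi\|,\qquad|\mathcal MA\mathbf v|\le\lambda|\mathcal M\mathbf v| .
$$

For the local pair $(\mathbf v,A\mathbf v)$, put $V=|U|+\sup_{s\ge1}\mathcal R$. On $[1,\infty)$ this function dominates $|\mathcal P_\pm\phi|$ and $|\mathcal M\mathbf v|$. By (3.11), Kato's inequality and Lemma 3.2,

$$
-V''\le\lambda\nu V,\qquad V'\in L^2,\qquad V\lesssim\lambda^2\sqrt{S_0}\,\|\phi\|\ \text{ on }[1,S_0].
$$

For $S\ge S_0$, test the differential inequality on $(S,\infty)$ with $W=(V-V(S))_+$. This is justified by cutting off at infinity and using Hardy's inequality. Since $W(s)\le\sqrt s\,\|W'\|_{L^2}$,

$$
\|W'\|_{L^2}^2\le(1-\delta)\|W'\|_{L^2}^2+\lambda V(S)\|W'\|_{L^2}\int_S^\infty\nu\sqrt s\,ds .
$$

Consequently

$$
\sup_{[S,2S]}V\le V(S)\Big(1+\frac\lambda\delta\sqrt S\int_S^\infty\nu\sqrt s\,ds\Big).
$$

The product of these factors over $S=2^jS_0$, $j\ge0$, is at most $\exp\big(C\lambda\delta^{-1}\int_{S_0}^\infty s\nu\big)=e^{o(\lambda)}$. Hence

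$$
\sup_{s\ge1}|\mathcal P_\pm\phi|\le e^{(T_2+o(1))\lambda}\|\phi\| .
$$

Split $Y$ over spectral intervals of length one, and apply this to each piece of $e^{-T_1A}Y$. The resulting series converges because $T_2<T_1$. ∎

### 6.3. The upper bound

Let $T=T_1+\delta$, with $T_1>T^*$ and $\delta>0$. For $v\in\mathscr E$, put $\mathcal O=\|e^{-tA}v\|_{L^2((0,\delta)\times\omega)}$. Constants may now depend on $T_1$ and $\delta$.

**Lemma 6.2.** *There is a probability density $\chi$, supported in $[0,\delta]$ and independent of $v$, such that $W=\widehat\chi(A)v$ satisfies $\|W\|_*\lesssim\mathcal O$. In the strong case, it also satisfies $|\mathcal P_\pm W(s)|\lesssim s\,\mathcal O$ for $s\ge1$.*

*Proof.* **Step 1.** *Time averages.* Call $\Phi$ *admissible with constant $M$* if $\Phi=\widehat\phi$ for some real $\phi\in L^2(0,\delta)$, and

$$
|\Phi(i\xi)|\le M(1+|\xi|)^{-3}\prod_{k\ge1}(1+4\ell_k^2\xi^2)^{-1/2}\qquad(\xi\in\mathbb R).
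$$

The zero extension of $\phi$ is then smooth. By Plancherel's formula, $\ell_1\cdots\ell_k\|\phi^{(k+n)}\|_{L^2}\lesssim2^{-k}M$ for $n\le2$. Since $A^k\Phi(A)v=\int\phi^{(k)}(t)e^{-tA}v\,dt$, Theorem 1.3 gives

$$
\|A^n\Phi(A)v\|_*\lesssim M\mathcal O\qquad(n=0,1,2).\tag{6.4}
$$

By Lemma A.3, there is a density $\chi$ with $\widehat\chi$ admissible. This settles the weak case.

**Step 2.** *Solutions of the string equation.* For $1\le s\le S$, let $J_S(\lambda,s)$ solve

$$
-\partial_s^2J_S=\lambda\nu J_S,\qquad J_S(\lambda,S)=1,\quad\partial_sJ_S(\lambda,S)=0 .
$$

By classical Sturm–Liouville theory [14], $J_S$ and $\partial_sJ_S$ are entire in $\lambda$, of order at most $1/2$, and

$$
J_S(\lambda,s)=\prod_j\big(1-\lambda/\lambda_j(s,S)\big).
$$

Here $\lambda_j(s,S)$ are the eigenvalues of $-F''=\lambda\nu F$ with $F(s)=F'(S)=0$.

Consider the form $\int_1^\infty\nu F^2$ on the Hilbert space $\{F:F(1)=0,\ F'\in L^2(1,\infty)\}$. Its trace is $\int_1^\infty(s-1)\nu<\infty$. Let $d_1\ge d_2\ge\cdots$ be its eigenvalues. Extending functions by constants outside $(s,S)$, the min-max principle gives $1/\lambda_j(s,S)\le d_j$. Hence, uniformly in $s$ and $S$,

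$$
|J_S(i\xi,s)|+\frac{|\partial_sJ_S(i\xi,1)|}{1+|\xi|}\lesssim\prod_j(1+d_j^2\xi^2)^{1/2},\qquad\sum_jd_j<\infty .
$$

Take $\chi$ from Lemma A.3, for the sequence formed by all $2\ell_k$, all $d_j$, and four copies of $1$. Then the functions

$$
\widehat\chi,\qquad\Phi_s=\widehat\chi\,J_S(\cdot,s),\qquad\widetilde\Phi=\widehat\chi\,\partial_sJ_S(\cdot,1)
$$

are admissible, with a constant independent of $s$ and $S$. The support condition follows from the Paley–Wiener theorem, because the factors multiplying $\widehat\chi$ have exponential type zero.

**Step 3.** *A Wronskian identity.* For $z\in\mathscr E$, let $U[z]$ be the function $U$ of the pair $(z,Az)$, and let $\mathsf e[z]=\mathcal Mz-U[z]$. Both are linear in $z$. If $Az=\lambda z$, then (3.11) gives

$$
\big(J_S\,U[z]'-\partial_sJ_S\,U[z]\big)'=-\lambda\nu J_S\,\mathsf e[z].
$$

Integrate over $(1,S)$, multiply by $\widehat\chi(\lambda)$, and sum over the spectral components of $v$. This yields

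$$
U[W]'(S)=U[\Phi_1(A)v]'(1)-U[\widetilde\Phi(A)v](1)-\int_1^S\nu(s)\,\mathsf e[A\Phi_s(A)v](s)\,ds .
$$

By the second part of Lemma 3.2 and by (6.4), the right-hand side is $\lesssim(1+\int s\nu)\,\mathcal O$, uniformly in $S$. The same two results give $|U[W](1)|\lesssim\mathcal O$ and $|\mathcal P_\pm W-U[W]|\lesssim s\,\mathcal O$. The lemma follows. ∎

*End of the proof of Theorem 1.1.* Let $v=Z+cv_*$. Then $W=Z_\chi+cv_*$, where $Z_\chi=\widehat\chi(A)Z$. Elements of $\mathscr V$ have traces of mean zero, so $4\pi c=\int_\Gamma W$. The norm $\|\cdot\|_*$ dominates the norms of $L^2(\Omega)$ and $L^2(\Gamma)$. Hence $|c|\lesssim\mathcal O$, and $Z_\chi$ satisfies the same bounds as $W$.

In the weak case, $\|Z_\chi\|\lesssim\|Z_\chi\|_*\lesssim\mathcal O$. In the strong case, take $Y\in\mathscr H_0$ and split the interface part of the inner product at $|x_1|=1/e$. By Lemmas 6.1 and 6.2,

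$$
\begin{aligned}
|\langle Z_\chi,e^{-T_1A}Y\rangle|&\lesssim\|Z_\chi\|_*\|Y\|+\sum_\pm\int_1^\infty\mu_\pm\,|\mathcal P_\pm Z_\chi|\,|\mathcal P_\pm e^{-T_1A}Y|\,ds\\
&\lesssim\Big(1+\int s\mu\Big)\,\mathcal O\,\|Y\| .
\end{aligned}
$$

In both cases $\|e^{-T_1A}\widehat\chi(A)Z\|\lesssim\mathcal O$. Since $\widehat\chi(\lambda)\ge e^{-\delta\lambda}$ for $\lambda\ge0$, we conclude that $\|e^{-TA}Z\|\lesssim\mathcal O$. This proves (3.4). ∎

### 6.4. Examples

*Proof of Corollary 1.1.* In the first part, $\mu\asymp e^{(\alpha-3)s}s^{-\gamma}$ for large $s$. So $\int s\nu<\infty$ exactly in the stated cases. In those cases, (3.5) shows that $\mathsf C(S)$ decays at least like a power of $S$, and $T^*=0$.

For the second part, let $t_j=T_0$ if $T_0<\infty$, and $t_j=j$ otherwise. Let $\beta\in C_c^\infty(0,1)$ be a probability density, and put

$$
S_j=e^{j!},\qquad\mu(s)=e^{-s}+\sum_{j\ge1}\frac{2\pi t_j}{j!\,S_j}\,\beta(s-S_j),\qquad\sigma(x)=\frac{2|x|^3}{\mu(\log(1/|x|))}\quad(0<|x|\le1).
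$$

Then $0<\sigma\le2x^2$. Set $\sigma(0)=0$ and extend $\sigma$ smoothly and positively to the rest of $\mathbb T$. We have $\int s\mu<\infty$.

For $S_{j-1}+1\le S<S_j+1$, (3.5) gives $\mathsf C(S)\le Ce^{-S}+(2+o(1))\,t_j/j!$. For $S=S_j/j$, the test function $\min\{s,S_j\}-S$ gives $\mathsf C(S)\ge(2-o(1))\,t_j/j!$. Since $\log S_j=j!$, we obtain $T^*=T_0$. ∎

*Proof of Proposition 2.1.* Suppose that all data in $L^2(\Omega)\times H^1(\mathbb T)$ can be steered to zero in time $T$. By the closed graph theorem, the cost is bounded in terms of that norm.

For large $S$, let $n=\lfloor e^{(\alpha-3)S/4}\rfloor$. Fix $0\ne F_0\in C_c^\infty(0,1)$, and consider the states $Z_F=(y,p)$ with

$$
F(s)=\sum_{0\le i<n}c_iF_0\big(n(s-S)-i\big),\qquad\int p/\sigma=0 .
$$

They form a space of dimension at least $n-1$, on which $R\lesssim1$ by (6.2). Each has a height $h\in H^1(\mathbb T)$ with $\|h\|_{H^1}\lesssim e^{\alpha S/2}\|Z_F\|$. So (6.1) gives

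$$
\|Z_F\|\lesssim e^{\alpha S/2}\|e^{-tA}Z_F\|_{L^2((0,T)\times\omega)}.\tag{6.5}
$$

Choose a smooth open set $\omega'$ with $\omega\subset\omega'\Subset\Omega$. For large $S$, the initial temperatures vanish on a fixed neighbourhood of $\overline{\omega'}$. By interior regularity, the solutions are bounded by $C_k\|Z_F\|$ in $H^k((0,T)\times\omega')$, for every $k$.

The $n$-th singular value of the embedding of this space into $L^2$ is $O(n^{-k/3})$. So some nonzero $Z_F$ has observation at most $C_kn^{-k/3}\|Z_F\|$. For $k$ large and $S\to\infty$, this contradicts (6.5). ∎

## 7. Epilogue

The linear null-controllability result of [11] survives a rough surface tension and a zero of any order below three. It fails at the rate $|x|^3\log^2(1/|x|)$. Three questions remain open.

1. **The critical time.** What happens at $T=T^*$, and how does the cost grow as $T\downarrow T^*$?
2. **Regular data.** When $\mathcal I(\sigma)<\infty$ and $T^*>0$, can data in $L^2(\Omega)\times H^1(\mathbb T)$ be controlled before time $T^*$?
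3. **The nonlinear problem.** For which degenerate $\sigma$ does the local result [11, Theorem 1.1] persist?

## Appendix A. Toolkit

**Lemma A.1.** *Let $J\subset\mathbb T^\circ$ be a compact interval, and let $O$ be a neighbourhood in $\overline\Omega$ of an interior point of $J$. If (3.3) holds in $O$ and on $J$, then*

$$
\|g\|_{L^\infty(J)}+\|k\|_{L^\infty(J)}\le C_{J,O}\big(\|v\|_{H^1(O)}+\|f\|_{L^2(O)}+\|f\|_{L^1(J)}\big).\tag{A.1}
$$

*If $v$ is real-valued, $I$ is an interval of length $l$ with $3I\subset J$, and $\int_J1/\sigma\le1$, then*

$$
\int_I|g'|\le2l^{-1/2}\|g\|_{L^2(3I)}+\|f\|_{L^1(3I)}.\tag{A.2}
$$

*Proof.* Let $\Sigma$ be a primitive of $1/\sigma$ on $J$. For suitable constants $b_1,b_2$, we have $k=-b_2$ and $g=b_1+b_2\Sigma$, up to errors $O(\|f\|_{L^1(J)})$. Take two smooth probability densities supported in disjoint subintervals of $J\cap O$. Green's formula bounds the averages of $g$ against them. Since $\Sigma$ is strictly increasing, these two averages control $b_1$ and $b_2$. This proves (A.1).

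For (A.2), choose a point in each outer third of $3I$ at which $|g|\le l^{-1/2}\|g\|_{L^2(3I)}$. If $k$ has no zero between these two points, then $g$ is monotone between them. Otherwise $|k|\le\|f\|_{L^1(3I)}$ between them, and $|g'|=|k|/\sigma$. ∎

**Lemma A.2.** *Let $\varphi=\eta+2\eta^2-\xi^2$ and $\tau\ge1$. Let $z\in H^1(\{\eta>0\})$ be real-valued and supported in $[-\frac12,\frac12]\times[0,1]$. Suppose that $\Delta z\in L^2$ and $b:=e^{\tau\varphi}\partial_\eta z|_{\eta=0}\in L^2(\mathbb R)$. Put $\mathfrak o=\sup_{|d|\le1/\tau}\|b(\cdot+d)-b\|_{L^2}$. Then, with an absolute constant,*

$$
\tau^3\|e^{\tau\varphi}z\|_{L^2}^2+\tau\|e^{\tau\varphi}\nabla z\|_{L^2}^2+\tau^2\|e^{\tau\varphi}z\|^2_{L^2(\eta=0)}+\tau\|b\|_{L^2}^2\lesssim\|e^{\tau\varphi}\Delta z\|_{L^2}^2+\tau\mathfrak o^2 .
$$

*Proof.* By mollifying in $\xi$, we may assume that $z\in H^2$ with smooth boundary values. We use the weighted $\bar\partial$ identity of Carleman and Hörmander (see [12]), keeping its boundary term.

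Put $X=\partial_\xi-i\tau\varphi_\eta$, $Y=\partial_\eta+i\tau\varphi_\xi$ and $\mathcal D=X+iY$. Then $[X,Y]=i\tau\Delta\varphi=2i\tau$, and $\varphi_\eta=1$ on the boundary. For compactly supported $F\in H^1$, integration by parts gives

$$
\|\mathcal DF\|_{L^2}^2=\|XF\|_{L^2}^2+\|YF\|_{L^2}^2+2\tau\|F\|_{L^2}^2+\int_{\eta=0}\big(\tau|F|^2-2\operatorname{Re}F\ \partial_\xi\operatorname{Im}F\big).\tag{A.3}
$$

Take $F=e^{\tau\varphi}(z_\xi-iz_\eta)$. Then $\mathcal DF=e^{\tau\varphi}\Delta z$, and $\operatorname{Im}F=-b$ on the boundary.

Let $b_1(\xi)$ be the average of $b$ over $(\xi-1/\tau,\xi+1/\tau)$, and let $b_2=b-b_1$. Then $\|b_1'\|_{L^2}\le\tau\mathfrak o$ and $\|b_2\|_{L^2}\le\mathfrak o$. Let $H$ be the function in the Hardy space of the upper half-plane with $\operatorname{Im}H=-b_2$ on the boundary. Its $L^2$ norm on every horizontal line is at most $\sqrt2\,\mathfrak o$.

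Put $F_2=\chi_0e^{-\tau\eta}H$, where $\chi_0$ is a fixed real cutoff equal to $1$ on $[-2,2]\times\{0\}$. Then

$$
\|\mathcal DF_2\|_{L^2}^2+\tau\|F_2\|_{L^2}^2+\tau\|F_2\|^2_{L^2(\eta=0)}\lesssim\tau\mathfrak o^2 .
$$

Apply (A.3) to $F-F_2$, whose imaginary part on the boundary is $-b_1$. By Young's inequality,

$$
\tau\|F\|_{L^2}^2+\tau\|F\|^2_{L^2(\eta=0)}\lesssim\|e^{\tau\varphi}\Delta z\|_{L^2}^2+\tau\mathfrak o^2 .
$$

Finally, integrate $\partial_\eta(e^{2\tau\varphi}z^2)$ over the half-plane and use $\varphi_\eta\ge1$. This gives

$$
\tau\|e^{\tau\varphi}z\|_{L^2}^2+\|e^{\tau\varphi}z\|^2_{L^2(\eta=0)}\le\tau^{-1}\|F\|_{L^2}^2 ,
$$

which completes the proof. ∎

**Lemma A.3.** *Let $(d_j)_{j\ge1}$ be positive and summable, and let $\delta>0$. There is a smooth probability density $\chi$, supported in $[0,\delta]$, with $|\widehat\chi(i\xi)|\le C\prod_j(1+d_j^2\xi^2)^{-1/2}$.*

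*Proof.* We use the infinite convolution from the Denjoy–Carleman theorem [13, Section 1.3]. Decreasing finitely many $d_j$ only changes $C$, so we may assume that $4\sum d_j\le\delta$. Let $\chi$ be the convolution of the uniform densities on the intervals $[0,4d_j]$. Then $|\widehat\chi(i\xi)|=\prod_j|\sin(2d_j\xi)/(2d_j\xi)|$. It remains to note that $|\sin2x|/|2x|\le(1+x^2)^{-1/2}$. For $|x|<\pi/2$ the left side is at most $\cos x=(1+\tan^2x)^{-1/2}$, and otherwise it is at most $1/|2x|$. ∎
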